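# Deferred flooding for derivative-free optimization on compact level sets: the exponent n/(n+8) along a sequence of accuracies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kimiaei, Neumaier and Faramarzi bound by $O(\omega^{-1})$ the number of iterations that a finite difference line search method needs to reach gradient norm $O(\sqrt\omega)$. They assume a compact initial level set and a Lipschitz continuous gradient near it. Under the same assumptions, with exact function values and in fixed dimension $n$, this paper gives a randomized method whose number $N(\omega)$ of function evaluations satisfies almost surely

$$N(\omega)=o\big(\omega^{-n/(n+4)}\big),\qquad \liminf_{\omega\to0}\frac{\log N(\omega)}{\log(1/\omega)}\le\frac{n}{n+8}.$$

The second bound concerns accuracies that depend on the function and on the run. For every exponent above $n/(n+8)$, these accuracies have positive lower density on a logarithmic scale. Both bounds follow from estimates that are uniform over the function class. The estimates tolerate bounded errors in the function values, down to the noise floor, if bounds on the error, the Lipschitz constant and the level set are known. No lower bound is proved.

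**Keywords.** Derivative-free optimization; complexity; finite differences; random sampling; level sets

**AMS Subject Classification:** primary 90C56.

## 1 Introduction

This paper concerns the derivative-free optimization (DFO) problem

$$\min\ f(x),\qquad x\in\mathbb R^n, \tag{1}$$

where $f$ is continuously differentiable but its gradient $g$ cannot be evaluated. Given a starting point $x_0$, the task is to find points $x$ with $f(x)\le f(x_0)$ and small Euclidean norm $\|g(x)\|$. Cost is measured in function evaluations.

### 1.1 Related work

Kimiaei et al. [9, Theorem 3.3] show that their method `SSDFO-basic` reaches $\|g(x)\|=O(\sqrt\omega)$ in $O(\omega^{-1})$ iterations and $O((2\overline K+n)\omega^{-1})$ evaluations. Here $\overline K$ bounds the length of a line search. In terms of the accuracy $\varepsilon=\sqrt\omega$, this is the classical order $\varepsilon^{-2}$. Berahas et al. [3] and Chaudhry et al. [6] treat function values with errors of size $\omega_f$, with accuracy thresholds of order $\sqrt{n\omega_f}$. The order $\varepsilon^{-2}$ is unavoidable when $n$ may grow with $1/\varepsilon$; see Carmon et al. [5] and, for function values, Xia & Yuan [11].

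On a cube of fixed dimension, smaller exponents are possible. Vavasis [10] obtains $O(\varepsilon^{-2n/(n+2)})$ by starting a descent from the best point of a grid. Bubeck & Mikulincer [4] improve this to $O(\varepsilon^{-2(n-1)/(n+1)}\log\varepsilon^{-1})$. Hollender & Zampetakis [8] obtain $O(\varepsilon^{-(n-1)/2})$ for $n\ge2$, which matches the deterministic lower bound of [10] in the plane.

The gain from randomization on the cube is a subject of the recent preprint [12]. For Lipschitz Hessians and a second-order oracle, [13] finds the optimal randomized exponent, which is $3n/(2(n+6))$ for $n\ge5$. Its counterpart for Lipschitz gradients is $2n/(n+4)$. I claim no priority for this exponent at a single prescribed accuracy, nor for combining sampling with the exploration of a sublevel set. I have seen only short extracts of [12, 13] and use none of their results.

In these worst case bounds, the worst function may change with $\varepsilon$. Gratton et al. [7] observed that, for a fixed function, the $O(\varepsilon^{-2})$ bound of steepest descent becomes $o(\varepsilon^{-2})$. The present paper takes their point of view and obtains a gain in the exponent.

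### 1.2 Assumptions

The assumptions are those of [9], with the radius of the level set made explicit.

**(A1)** The level set $\mathcal L:=\{x\mid f(x)\le f(x_0)\}$ is compact and lies within distance $D>0$ of $x_0$.

**(A2)** On a convex neighbourhood $\Omega$ of $\mathcal L$, the gradient is Lipschitz continuous with constant $L>0$.

Write $\widehat f:=\min f$. An evaluation at $x$ returns $\widetilde f(x)$, where $\widetilde f$ is any measurable function with

$$|\widetilde f(x)-f(x)|\le\omega_f\qquad\text{for all }x. \tag{2}$$

Exact values are the case $\omega_f=0$. Sections 2 and 3 take $L$, $D$ and $\omega_f$ as known. For exact values, Section 4 removes the need to know $L$ and $D$.

### 1.3 Overview of the new method

#### 1.3.1 `FloodDFO`

The method works in epochs with growing budgets $B$ and maintains a region that contains all later iterates. Each epoch has three phases.

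**Sampling.** The best of $B$ random points of the region defines a level. Only a fraction of about $1/B$ of the region lies below it. Sampling before descending is an idea of Aldous [1].

**Descent.** Finite difference steps lead well below this level. Whenever a step fails, the current point is reported and the target accuracy is halved.

**Flooding.** A breadth-first search on a grid encloses the part of the sublevel set around the iterate. As in [4, 10], a deeper descent permits a coarser grid.

The new ingredient is that *a flood that is too expensive is deferred*. It is retried in later epochs with its old level and its old grid. Once it succeeds, the region is smaller by a factor of order $B$ than it was when the samples were drawn. Slow progress at one accuracy therefore reduces the work at all finer accuracies, and these reductions multiply.

#### 1.3.2 Complexity result

Table 1 compares the bounds. To my knowledge, its last two rows are new. The first of them comes from a summability estimate: the expected costs of all dyadic accuracies $\varepsilon$, each divided by $\varepsilon^{-2n/(n+4)}$, have a bounded sum.

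| result | evaluations for gradient norm $O(\sqrt\omega)$ | range |
|---|---|---|
| [9] | $O((2\overline K+n)\omega^{-1})$ | all $\omega$ |
| [4], on a cube, with gradients | $O(\omega^{-(n-1)/(n+1)}\log\omega^{-1})$ | all $\omega$ |
| randomized, single accuracy | $O(\omega^{-n/(n+4)})$ | all $\omega$ |
| Corollary 3.4(i) | $o(\omega^{-n/(n+4)})$ | $\omega\to0$ |
| Corollary 3.4(ii) | $O(\omega^{-n/(n+8)-\delta})$, any $\delta>0$ | a set of positive logarithmic density |

Table 1: Bounds for fixed $n$ and $f$ and exact values. The last two rows hold almost surely.

## 2 The ingredients of `FloodDFO`

### 2.1 Scaling

Replacing $f$ by $f(x_0+D\,\cdot)/(LD^2)$ and $\omega_f$ by $\omega_f/(LD^2)$ gives $x_0=0$ and $L=D=1$. The algorithm and the proofs use this scaling. Then

$$|f(z)-f(y)-g(y)^T(z-y)|\le\tfrac12\|z-y\|^2\qquad\text{for }y,z\in\Omega. \tag{3}$$

For $y,z\in\mathcal L$, the error bound of linear interpolation gives

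$$f\le\max\{f(y),f(z)\}+\tfrac18\|z-y\|^2\quad\text{on the segment }[y,z]. \tag{4}$$

If $g(y)^T(z-y)\le0$ and $f(y)+\frac12\|z-y\|^2<f(0)$, then

$$f\le f(y)+\tfrac12\|z-y\|^2\quad\text{on }[y,z]. \tag{5}$$

Indeed, (3) gives (5) as long as the segment stays in $\mathcal L$. Since the bound is less than $f(0)$, the segment cannot leave $\mathcal L$.

### 2.2 `descentStep`

Given the iterate $x$ and an accuracy $\eta$, `descentStep` computes the forward difference gradient $\widetilde g$ of $\widetilde f$ with step $h=\eta/(4\sqrt n)$. If $\widetilde g\ne0$, it evaluates $\widetilde f$ at $z:=x-\frac\eta4\,\widetilde g/\|\widetilde g\|$. The call *succeeds*, and $x$ is replaced by $z$, if

$$\widetilde f(z)\le\widetilde f(x)-\eta^2/16. \tag{6}$$

In all other cases it *fails*. A call costs at most $n+1$ evaluations. The following estimate is standard; cf. [3] and [9, Theorem 3.1].

**2.1 Proposition.** *Let $128n\omega_f\le\eta^2$, and let $\Omega$ contain the closed ball of radius $\eta/4$ about $x$. If `descentStep` fails, then $\|g(x)\|\le\eta$.*

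*Proof.* By (2) and (3),

$$\|\widetilde g-g(x)\|\le\sqrt n\Big(\frac h2+\frac{2\omega_f}h\Big)\le\frac{3\eta}{16}.$$

This settles the case $\widetilde g=0$. Otherwise (3) and the failure of (6) give

$$\frac\eta4\Big(\|g(x)\|-\frac{3\eta}8\Big)-\frac{\eta^2}{32}\le f(x)-f(z)<\frac{\eta^2}{16}+2\omega_f\le\frac{5\eta^2}{64}.$$

Hence $\|g(x)\|<13\eta/16$. □

### 2.3 `sampleRegion`

In epoch $j$, `sampleRegion` draws $4^j$ independent uniform points from the current region $S_j$. Let $y$ be one with the least value of $\widetilde f$. If $\widetilde f(y)\le\widetilde f(x)-2\omega_f$, then $x$ is replaced by $y$. Afterwards, the *level* of the epoch is set to $\lambda_j:=\widetilde f(x)$.

Let $\varphi_j$ be the least exact value of $f$ among the samples. Whether or not $x$ was replaced,

$$\lambda_j\le\varphi_j+3\omega_f. \tag{7}$$

The analysis uses the quantities

$$V_j:=\operatorname{vol}S_j,\qquad W_j:=\operatorname{vol}\{y\in S_j\mid f(y)<\varphi_j\},\qquad X_j:=2\cdot8^n\,4^jW_j/V_j.$$

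**2.2 Proposition.** *For $t>0$, conditionally on the run before epoch $j$, the probability that $X_j>2\cdot8^nt$ is at most $e^{-t}$.*

*Proof.* Put $p:=t4^{-j}$; only $p<1$ needs proof. Let $\mu$ be the least number such that $f\le\mu$ on at least the fraction $p$ of $S_j$. Then $f<\mu$ on at most the fraction $p$. So $W_j>pV_j$ requires $f>\mu$ at every sample, which has probability at most $(1-p)^{4^j}\le e^{-t}$. □

### 2.4 `floodFill`

Each completed epoch $i$ has a grid size $s_i$, which is a power of two specified in Algorithm 1. Put $a_i:=ns_i^2$. The *cells* of epoch $i$ are the cubes $s_i(z+[0,1)^n)$ with $z\in\mathbb Z^n$. Two cells are *adjacent* if their closures meet. A grid point $v\in s_i\mathbb Z^n$ is *low* if

$$v\in S_i\qquad\text{and}\qquad\widetilde f(v)\le\lambda_i-2a_i.$$

A cell is *low* if one of its corners is low.

`floodFill`$(i)$ starts from the cell containing the current iterate $x$. By breadth-first search, it finds the union $F$ of all cells reachable through adjacent low cells. This takes at most $4^n$ evaluations per cell found.

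The procedure is given an allowance of evaluations. If the search ends within the allowance, the call *succeeds* and the current region $S$ is replaced by $S\cap F$. Otherwise the search is abandoned and $S$ is unchanged.

## 3 `FloodDFO`

### 3.1 The algorithm

Let $k_{\max}$ be the largest integer $k$ with $128n\omega_f\le4^{-k}$, assumed nonnegative. For exact values, $k_{\max}=\infty$.

**Algorithm 1** `FloodDFO`, *sampling, descent and deferred flooding*

**Input:** The scaled problem and the error bound $\omega_f$.

**Output:** Points $x^{(k)}$ for $0\le k\le k_{\max}$.

1. Set $x:=0$, $k:=0$, $S:=[-2,2)^n$, and evaluate $\widetilde f(x)$.
2. For $j=1,2,\dots$, perform epoch $j$:
   - (a) Set $S_j:=S$ and call `sampleRegion`, which defines $\lambda_j$.
   - (b) Call `descentStep` with $\eta=2^{-k}$ until $64n4^j$ calls in this epoch have succeeded. After each failure, report $x^{(k)}:=x$; then stop if $k=k_{\max}$, and otherwise increase $k$ by one.
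   - (c) Set $\eta_j:=2^{-k}$ and $s_j:=2^j\eta_j$.
   - (d) For $i=1,\dots,j$, call `floodFill`$(i)$ with allowance $4^j/(j-i+1)^2$.

Every move of $x$ lowers $\widetilde f(x)$ by at least $2\omega_f$. Hence $f(x)$ never increases, and

$$x\in\mathcal L,\qquad\lambda_j-\omega_f\le f(0). \tag{8}$$

Each successful step of epoch $i$ lowers $\widetilde f(x)$ by at least $\eta_i^2/16$. From step (c) of epoch $i$ onwards, therefore,

$$\widetilde f(x)\le\lambda_i-4a_i,\qquad\omega_f\le a_i/128. \tag{9}$$

### 3.2 Robustness of `floodFill`

A deferred flood must remain valid although the iterate has moved since its level was set. Call a set $A$ *$\mu$-closed* if it contains every segment that meets $A$ and on which $f\le\mu$. This property is preserved by intersections and by lowering $\mu$.

**3.1 Proposition.** *Assume (A1), (A2) and (2).*

*(i) At all times $x\in S$ and $\operatorname{vol}S>0$. Each $S_i$ is $(\lambda_i-\omega_f)$-closed.*

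*(ii) If epoch $i$ is completed, every $y\in S_i$ with $f(y)\le\lambda_i-3a_i$ lies in a low cell of epoch $i$.*

*Proof.* Suppose first that $S_i$ is $(\lambda_i-\omega_f)$-closed, and let $y$ be as in (ii). Choosing each coordinate against the sign of the corresponding component of $g(y)$ gives a corner $v$ of the cell of $y$ with

$$g(y)^T(v-y)\le0,\qquad\|v-y\|^2\le a_i.$$

By (5), (8) and (9), $f\le\lambda_i-\frac52a_i$ on $[y,v]$. Thus $v\in S_i$ and $\widetilde f(v)\le\lambda_i-2a_i$. This proves (ii) for this $i$.

Under the same hypothesis, let $F$ come from a successful call of `floodFill`$(i)$. Then $A:=S_i\cap F$ is $(\lambda_i-3a_i)$-closed. To see this, take a segment that meets $A$ and on which $f\le\lambda_i-3a_i$. It lies in $S_i$, so all cells that it meets are low. These finitely many cells are connected under adjacency, and one of them belongs to $F$. Hence all of them do.

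Now (i) follows by induction along the run. At any time, $S$ is the intersection of $[-2,2)^n$ with the sets $A$ produced so far. The cube contains $\mathcal L$. By (8), it contains $x$ and is $(\lambda_j-\omega_f)$-closed for every $j$.

A set $A=S_i\cap F$ contains $x$ when it is produced, since $x\in S\subseteq S_i$ and $x\in F$. A later sampling move stays in $S\subseteq A$. A later descent move has length at most $s_i$. By (4) and (9),

$$f\le\lambda_i-4a_i+\omega_f+a_i/8\le\lambda_i-3a_i$$

on its segment, so this move also stays in $A$. Moreover, $\lambda_j\le\lambda_i-4a_i$ for $j>i$, so $A$ is $(\lambda_j-\omega_f)$-closed.

Finally, $S$ is a nonempty finite union of half-open dyadic cubes and so has positive volume. □

**3.2 Proposition.** *Assume (A1), (A2) and (2). For a completed epoch $i$, put*

$$U_i:=X_iV_i\,4^{-i}s_i^{-n}.$$

*(i) $U_i\ge1$.*

*(ii) If epoch $j\ge i$ is completed and $U_i\le4^j/(j-i+1)^2$, then $V_{j+1}\le X_iV_i4^{-i}$.*

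*Proof.* For a low grid point $v$, consider

$$H_v:=\{z\in v+(-s_i/2,s_i/2)^n\mid g(v)^T(z-v)\le0\}.$$

These sets are disjoint, and each has volume at least $s_i^n/2$. For $z\in H_v$, (5) and (7)–(9) give

$$f\le\lambda_i-2a_i+\omega_f+a_i/8<\lambda_i-3\omega_f\le\varphi_i\quad\text{on }[v,z].$$

By Proposition 3.1(i), $H_v\subseteq\{y\in S_i\mid f(y)<\varphi_i\}$. So there are at most $2W_is_i^{-n}$ low grid points and at most $2^{n+1}W_is_i^{-n}=4^{-n}U_i$ low cells.

At every call of `floodFill`$(i)$, the starting cell is low by (9) and Proposition 3.1. This proves (i) and shows that a complete search needs at most $U_i$ evaluations. Under the hypothesis of (ii), the call in epoch $j$ therefore succeeds, and

$$V_{j+1}\le\operatorname{vol}F\le2^{n+1}W_i\le X_iV_i4^{-i}.\qquad\square$$

### 3.3 Complexity of `FloodDFO`

Let $N_k$ be the total number of evaluations made until $x^{(k)}$ is reported. It also bounds the number of iterations, that is, of calls of `descentStep`. The main theorem is stated for the unscaled problem.

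**3.3 Theorem.** *Assume (A1), (A2) and (2), with $128n\omega_f\le LD^2$. Then `FloodDFO` reports a point $x^{(k)}\in\mathcal L$ for every integer $0\le k\le k_{\max}$. It satisfies*

$$\|g(x^{(k)})\|\le\varepsilon_k:=LD\,2^{-k}$$

*whenever $\Omega$ contains all points within distance $D2^{-k-2}$ of $\mathcal L$. This is the case for all large $k$, and for all $k$ if $\Omega=\mathbb R^n$. Moreover:*

*(i) With an absolute constant $C_0$, every run satisfies*

$$N_k\le C_0\,n\big(1+k+L(f(x_0)-\widehat f)\,\varepsilon_k^{-2}\big).$$

*(ii) With a constant $C(n)$ depending only on $n$,*

$$\sum_{k=0}^{k_{\max}}\Big(\frac{\varepsilon_k}{LD}\Big)^{2n/(n+4)}\,\mathbb E N_k\le C(n).$$

*(iii) For every $\theta>2n/(n+8)$ there are $\kappa>1$ and $k_0$, depending only on $n$ and $\theta$, with the following property. If $k\ge k_0$ and $\kappa k\le k_{\max}$, then with probability at least $1-e^{-k}$ some integer $\ell\in[k,\kappa k]$ satisfies*

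$$N_\ell\le(LD/\varepsilon_\ell)^{\theta}.$$

*For $\theta=2n/(n+6)$, one may take $\kappa=4$.*

*Proof.* Use the scaled problem. By (6), at most $16\cdot4^k(f(0)-\widehat f)+1$ calls of `descentStep` succeed before $x^{(k)}$ is reported. So the report is made, and Proposition 2.1 gives the gradient bound.

Let $J_k$ be the number of epochs completed before this report. Sampling and flooding cost at most $3\cdot4^j$ evaluations in epoch $j$. Hence, with $C_1$ depending only on $n$,

$$N_k\le C_1(4^{J_k}+k),\qquad\eta_j\ge2^{-k}\quad\text{for }j\le J_k. \tag{10}$$

**(i)** Up to the report, sampling and flooding cost at most $16\cdot4^{J_k}$ evaluations. This is at most 16 plus the number of successful descent steps. There are $k+1$ failed steps, and each step costs at most $n+1$ evaluations. The claim follows.

**(ii)** Put $\theta_0:=2n/(n+4)$. For completed epochs define

$$Z_j:=16^js_j^n=2^{(n+4)j}\eta_j^n,\qquad w_j:=Z_j^{2/(n+4)}=4^j\eta_j^{\theta_0}.$$

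Set $Z_0=w_0=1$. Set $Z_j=w_j=0$ if epoch $j$ is never completed, and $X_j=0$ if it is never started. Since $\eta_j$ does not increase,

$$Z_j\le2^{n+4}Z_{j-1},\qquad w_j\le4w_{j-1}.$$

For completed epochs, $U_j=4^jX_jV_j/Z_j$.

By (10), $4^{J_k}$ is at most 1 plus the sum of $4^j$ over the completed epochs with $\eta_j\ge2^{-k}$. Exchanging the order of summation gives

$$\sum_k2^{-\theta_0k}4^{J_k}\le\frac1{1-2^{-\theta_0}}\sum_{j\ge0}w_j.$$

It therefore suffices to bound $\sum_j\mathbb Ew_j$.

Let $\xi:=12\cdot8^n$. Call an epoch $j\ge2$ *regular* if it is completed and $X_{j-1},X_j\le\xi$.

*Step 1: Every regular epoch satisfies*

$$Z_j\le C_2V_{j-1},\qquad C_2:=\max\{2^{n+4}\xi,\,4\xi^2\}. \tag{11}$$

Suppose that $Z_j>2^{n+4}\xi V_{j-1}$. Then $Z_{j-1}\ge X_{j-1}V_{j-1}$, that is, $U_{j-1}\le4^{j-1}$. Proposition 3.2(ii) gives $V_j\le\xi V_{j-1}4^{1-j}$. By Proposition 3.2(i),

$$Z_j\le4^jX_jV_j\le4\xi^2V_{j-1}.$$

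*Step 2: Few regular epochs have a large $Z_j$.* Fix an integer $C_3\ge6$ with $2^{C_3}>C_2\xi4^n$. Let $m\ge0$ be an integer and put $r:=m+C_3$. Consider the regular epochs with $Z_j\ge2^{-m}$, and let $i$ be the first of them with $i\ge r$, if there is one. Since $V_i\le4^n$,

$$4^{-i}U_i\le\xi4^n2^m\le2^r\le4^r/(r+1)^2.$$

For a regular epoch $j\ge i+r+2$, Proposition 3.2(ii) and (11) give

$$Z_j\le C_2V_{i+r+1}\le C_2\xi4^{n-i}<2^{C_3-2r}\le2^{-m}.$$

So at most $2(m+C_3)+1$ regular epochs have $Z_j\ge2^{-m}$. By (11), all regular epochs have $Z_j\le C_24^n$. Summing over the dyadic ranges of $Z_j$ shows that, in every run,

$$\sum_{j\text{ regular}}w_j\le C_4,$$

where $C_4$ depends only on $n$.

*Step 3: The other epochs.* For $j\ge2$, $w_j\le16w_{j-2}$, and $w_{j-2}$ is determined before epoch $j-1$. By Proposition 2.2,

$$\mathbb E\big[w_j\,\mathbf 1\{j\text{ not regular}\}\big]\le32e^{-6}\,\mathbb Ew_{j-2}\le\tfrac12\,\mathbb Ew_{j-2}.$$

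Each finite partial sum $T:=\sum_{j=0}^J\mathbb Ew_j$ thus satisfies $T\le5+C_4+T/2$. This proves (ii).

**(iii)** It suffices to treat $2n/(n+8)<\theta\le2n/(n+4)$. Then

$$c:=\frac n\theta-1-\frac n2\in[1,3).$$

*Step 1: A recurrence.* Define

$$b_0:=1,\quad u_0:=0,\qquad b_{r+1}:=\max\{b_r,\,cb_r-u_r\},\quad u_{r+1}:=u_r+b_r. \tag{12}$$

On a logarithmic scale, $b_r$ will be the time by which $r$ successive deferred floods have succeeded, and $u_r$ the volume reduction achieved by them.

The ratios $q_r:=u_r/b_r$ satisfy $q_{r+1}=(q_r+1)/\max\{1,c-q_r\}$. If $q_r\ge c-1$, then $q_{r+1}=q_r+1$. Otherwise, because $c<3$,

$$q_{r+1}-q_r=\frac{q_r^2-(c-1)q_r+1}{c-q_r}\ge\frac{1-(c-1)^2/4}{c}>0.$$

Hence there is an index $R$, depending only on $c$, with

$$u_R>c\,b_R. \tag{13}$$

(Threshold arguments of this kind are familiar from the linear search problem [2].) Fix $\kappa>b_R$. For $\theta=2n/(n+6)$, $c=2$ and the pairs $(b_r,u_r)$ are

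$$(1,0),\ (2,1),\ (3,3),\ (3,6),\ (3,9),$$

so $\kappa=4$ is admissible.

*Step 2: Consequences of a slow run.* From now on, implied constants depend only on $n$, $\theta$ and $\kappa$, and $k$ is large in terms of these. By Proposition 2.2, the event

$$X_j\le4\cdot8^nk\qquad\text{for all }j\le\kappa k \tag{14}$$

has probability at least $1-\kappa ke^{-2k}\ge1-e^{-k}$.

Assume (14). Suppose, for a contradiction, that $N_\ell>2^{\theta\ell}$ for all integers $\ell\in[k,\kappa k]$. By (10), there is a constant $C_5\ge0$ with $J_\ell\ge\theta\ell/2-C_5$ for these $\ell$. Put

$$j_0:=\lceil\theta k/2\rceil,\qquad j_*:=\theta(\kappa k-1)/2-C_5\le\kappa k.$$

For an integer $j\in[j_0,j_*]$, the index $\ell:=\lceil2(j+C_5)/\theta\rceil$ lies in $[k,\kappa k]$ and has $J_\ell\ge j$. So epoch $j$ is completed and $s_j\ge2^{j-\ell}$. Writing $v_j:=-\log_4V_j$ gives

$$\log_4U_j\le\log_4X_j-v_j-j+\frac n2(\ell-j)\le cj-v_j+O(\log k).$$

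Thus Proposition 3.2 has two consequences, for a suitable $\tau=O(\log k)$ with $\tau\ge1$ and all integers $j,j'\in[j_0,j_*]$:

$$v_j\le cj+\tau, \tag{15}$$

$$j'\ge\max\{j,\,cj-v_j\}+\tau\quad\Longrightarrow\quad v_{j'}\ge v_j+j-\tau. \tag{16}$$

Inequality (15) follows from $U_j\ge1$. For (16), the allowance of `floodFill`$(j)$ in epoch $j'-1$ is at least $4^{j'-1}/(\kappa k)^2$, which is at least $U_j$.

*Step 3: The contradiction.* Put $\overline v_0:=-n$, and for $0\le r<R$ define

$$j_{r+1}:=\big\lceil\max\{j_r,\,cj_r-\overline v_r\}+\tau\big\rceil,\qquad\overline v_{r+1}:=\overline v_r+j_r-\tau.$$

Since $R$ is fixed, comparison with (12) gives

$$j_r=b_rj_0+O(\log k),\qquad\overline v_r=u_rj_0+O(\log k).$$

Because $b_r\le b_R<\kappa$, all $j_r$ lie in $[j_0,j_*]$. Also $v_{j_0}\ge\overline v_0$, since $V_{j_0}\le4^n$. By induction, (16) gives $v_{j_r}\ge\overline v_r$ for all $r\le R$. Now (15) at $j_R$ yields

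$$(u_R-cb_R)\,j_0\le O(\log k).$$

For large $k$ this contradicts (13). □

Part (i) retains the order $n\varepsilon^{-2}$ of [9]. A single term of the sum in (ii) gives the exponent $2n/(n+4)$ in expectation.

For a direct comparison with [9], let $N(\omega):=N_k$, where $k$ is the least index with $\varepsilon_k\le\sqrt\omega$.

**3.4 Corollary.** *Assume (A1) and (A2), and let $n$ and $f$ be fixed.*

*(i) With exact values, $N(\omega)=o(\omega^{-n/(n+4)})$ as $\omega\to0$, almost surely and in expectation.*

*(ii) With exact values, almost surely*

$$\liminf_{\omega\to0}\frac{\log N(\omega)}{\log(1/\omega)}\le\frac n{n+8}.$$

*For every $\theta>2n/(n+8)$, the indices $k$ with $N_k\le(LD/\varepsilon_k)^\theta$ almost surely have positive lower density.*

*(iii) If (2) holds with a sufficiently small $\omega_f=\omega>0$, the last reported point satisfies $\|g(x)\|\le23\sqrt{nL\omega}$. It is found with $O(\omega^{-n/(n+4)})$ expected evaluations.*

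*Proof.* (i) By Theorem 3.3(ii), the nonnegative series $\sum_k2^{-2nk/(n+4)}N_k$ has finite expectation. So its terms tend to zero almost surely and in expectation.

(ii) Choose $\theta'\in(2n/(n+8),\theta)$, and take $\kappa$ from Theorem 3.3(iii) for $\theta'$. By the Borel–Cantelli lemma, almost surely every large $m$ admits an $\ell\in[\lfloor m/\kappa\rfloor,m]$ with $N_\ell\le2^{\theta'\ell}$. Every integer $k\in[\theta'\ell/\theta,\ell]$ then satisfies $N_k\le N_\ell\le2^{\theta k}$. The lower density is therefore at least $(1-\theta'/\theta)/\kappa$. Letting $\theta$ decrease to $2n/(n+8)$ along a sequence gives the bound on the limit inferior.

(iii) The definition of $k_{\max}$ gives

$$\sqrt{128nL\omega}\le\varepsilon_{k_{\max}}<2\sqrt{128nL\omega}.$$

Use the gradient bound of Theorem 3.3 and the last term of the sum in part (ii) of that theorem. □

## 4 Enhancement: unknown constants

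`SSDFO-basic` uses neither $L$ nor $D$. For exact values, a standard interleaving of guesses removes them from `FloodDFO` as well.

For $r=1,2,\dots$, run a copy of `FloodDFO` with the guesses $L_r=D_r=2^r$. Evaluations are handed out in turns. Turn $t$ goes to copy $r$ if $2^{r-1}$ is the largest power of two dividing $t$. A copy whose iterate leaves its region is discontinued, and its turns are skipped. The report with index $k$ of copy $r$ has the *nominal accuracy* $L_rD_r2^{-k}$.

**4.1 Corollary.** *Assume (A1), (A2) and exact values. For all sufficiently small $\omega$, the first report with nominal accuracy at most $\sqrt\omega$ satisfies*

$$f(x)\le f(x_0),\qquad\|g(x)\|\le\max\{1,L\}\sqrt\omega.$$

*The total number of evaluations up to this report obeys the bound of Corollary 3.4(i) and the bound on the limit inferior in Corollary 3.4(ii).*

*Proof.* No copy ever increases $f$. A failed step with nominal accuracy $\varepsilon$ uses points within distance $\varepsilon/(4L_r)\le\varepsilon$ of $\mathcal L$. For small $\varepsilon$, these lie in $\Omega$.

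In the scaling of copy $r$, the true Lipschitz constant is $L/L_r$. This multiplies each error term in the proof of Proposition 2.1 by at most $\max\{1,L\}$, which gives the gradient bound.

Fix $r$ with $2^r\ge\max\{L,D\}$. This copy is never discontinued, by Proposition 3.1, and Corollary 3.4 applies to it. Interleaving multiplies its evaluation counts by at most $2^r$. □

## 5 Conclusion

Under the assumptions of [9], in fixed dimension and with exact values, `FloodDFO` almost surely needs $o(\omega^{-n/(n+4)})$ evaluations on every function. On a set of accuracies of positive logarithmic density, any exponent above $n/(n+8)$ suffices.

The favourable accuracies cannot be prescribed, so $n/(n+8)$ is not a worst case exponent for a given $\omega$. The method is randomized, its storage grows with the number of evaluations, and the constants obtained in Theorem 3.3(ii) and (iii) grow quickly with $n$. No numerical advantage over `SSDFO` is claimed. Whether $n/(n+8)$ is the best possible exponent along a sequence of accuracies remains open.
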